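# ON THE MINIMAX SHRINKAGE FACTORS FOR A RANDOM PIVOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let X be a p-variate normal vector with mean θ and covariance σ²I, where σ² is unknown. Let* $\hat\sigma^2$ *be an independent estimator whose ratio to σ² has a fixed distribution. We study the estimators*

$$d_w=X-\hat\sigma^2\,w(X)\,\bigl(X-\hat\theta_0(X)\bigr),$$

*which shrink X towards another estimator* $\hat\theta_0$*, the pivot. Sengupta (1991) gave sufficient conditions for their minimaxity. We give a necessary and sufficient condition. For a locally Lipschitz pivot obeying a mild condition near its fixed points, all minimax factors w ≥ 0 are described by one explicit function U, and the largest is a multiple of 1/U. For a pivot that is only measurable, a nontrivial minimax factor w ≥ 0 exists exactly when a directional capacity is positive. Half of the largest factor defines a James–Stein estimator for the pivot. If the pivot is nonexpansive and* $U\le\|x-\hat\theta_0\|^2$*, this estimator attains the risk reduction of the best convex combination of X and* $\hat\theta_0$*, up to O(log² p) and the usual factor for estimating σ². No minimax* $d_w$ *improves on the order log² p in the worst case. For known σ², only the sufficiency statements and the upper risk bounds are asserted.*

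AMS subject classifications: 62C20, 62F10, 62J07

Key words: minimaxity, shrinkage estimators, differential inequalities, capacity, Bayes estimators

## 1. Introduction

Stein (1956) showed that the usual estimator of three or more normal means can be improved. The improvement is substantial only near the target of the shrinkage, so one would like the data to choose the target. Let

$$X\sim N_p(\theta,\sigma^2I), \tag{1.1}$$

with θ and σ² unknown, and judge an estimator $d$ by its risk

$$R(d)=\sigma^{-2}E_{\theta,\sigma}\|d-\theta\|^2. \tag{1.2}$$

Then $d$ is minimax if and only if $R(d)\le p$ for all θ and σ.

We also observe $\hat\sigma^2>0$, independent of $X$. We assume that $\hat\sigma^2/\sigma^2$ has a parameter-free distribution with finite second moment, and put

$$\rho=\frac{\sigma^2E\hat\sigma^2}{E\hat\sigma^4},\qquad \beta=\frac{(E\hat\sigma^2)^2}{E\hat\sigma^4}.$$

If $\hat\sigma^2\sim\sigma^2\chi^2_n/n$, both constants equal $n/(n+2)$.

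For a Borel pivot $\hat\theta_0:\mathbb R^p\to\mathbb R^p$ write

$$g(x)=x-\hat\theta_0(x),\qquad T=\|g\|^2,\qquad \Omega=\{g\ne0\},\qquad u=g/\|g\|.$$

Functions defined on Ω, such as $u$, are taken to be zero elsewhere. A real Borel function $w$, called a factor, defines the estimator

$$d_w=X-\hat\sigma^2w(X)g(X). \tag{1.3}$$

Throughout, the pivot and the factor depend on $X$ alone.

Sengupta (1991, Theorem 2.1) treated $w=r(T/2)/T$ for continuously differentiable pivots with $E(1/T)<\infty$. Let $D$ be the Jacobian of $g$, which he takes to be symmetric. He proved minimaxity when, at every $x$,

$$D\ge0,\qquad \operatorname{tr}D-2\lambda_{\max}(D)>\epsilon, \tag{1.4}$$

and $r$ is nondecreasing with $0\le r<2\epsilon\rho$. He also proved the mirror statement for $-g$. The worst point of the sample space thus limits the shrinkage everywhere, and nothing is said when the Jacobian condition fails.

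More is known for particular pivots. Efron and Morris (1976) allowed nonmonotone $r$ for a fixed target. Stein (1981) and Li and Hwang (1984) treated linear smoothers. Bock (1982) treated projections onto convex polyhedra, and Kuriki and Takemura (2000) projections onto convex sets with piecewise smooth boundary. Zhou and Hwang (2005) and Maruyama (2014) treated componentwise power rules. A different approach, which averages over fixed targets, is due to George (1986) and was recently extended by Bhagwat, Strawderman and George (2026). To our knowledge, it has not been determined which pivots admit minimax shrinkage, or how much they admit.

We answer both questions for the class (1.3). Because σ may be arbitrarily small, Stein's differential inequality is necessary for minimaxity as well as sufficient. It involves only the derivative of $w$ in the direction $g$, so along each integral curve of $g$ it is a Riccati inequality that can be solved.

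The ingredients have precedents. For a fixed target, the one-dimensional calculation goes back to Efron and Morris (1976); see also DasGupta and Strawderman (1997). Paschalis (2021) integrates along flows to obtain Hardy inequalities. Our capacity criterion is a directional analogue of the transience criterion of Brown (1971).

Section 2 states the characterization and gives examples. Section 3 determines how much risk can be saved when the pivot is nonexpansive. The results of Section 2 are proved in the appendix.

## 2. Shrinking towards a given estimator

Let $\hat\theta_0$ be locally Lipschitz. The Jacobian $D$ of $g$ then exists almost everywhere, and we set $D=0$ where it does not. Let $\Phi_tx$, $0\le t<\tau(x)$, be the maximal solution of

$$\frac{d}{dt}\Phi_tx=g(\Phi_tx),\qquad \Phi_0x=x.$$

Put $\Omega_t=\{x\in\Omega:\tau(x)>t\}$ and

$$A_t(x)=\exp\int_0^t\operatorname{tr}D(\Phi_sx)\,ds,\qquad k_x(t)=\frac{T(\Phi_tx)}{A_t(x)}. \tag{2.1}$$

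The basic quantity is

$$U(x)=\int_0^{\tau(x)}k_x(t)\,dt\in(0,\infty],\qquad x\in\Omega. \tag{2.2}$$

We use the conventions $1/0=\infty$, $1/\infty=0$ and $a_\pm=\max(\pm a,0)$. Our only further assumption concerns the neighbourhood of the zeros of $g$:

$$\int_{B\cap\Omega}\frac{(u'Du)_-^2}{T}\,dx<\infty\quad\text{for every ball }B. \tag{2.3}$$

Either one of Sengupta's assumptions $E(1/T)<\infty$ and $D\ge0$ implies (2.3).

**Theorem 2.1.** *Let $\hat\theta_0$ be locally Lipschitz and satisfy (2.3).*

*a) For a factor $w\ge0$ the following are equivalent.*

*i) $d_w$ is minimax.*

*ii) For every $t>0$ and almost every $x\in\Omega_t$,*

$$\frac{2\rho}{w(x)}\ \ge\ \int_0^tk_x(s)\,ds+\frac{2\rho}{w(\Phi_tx)A_t(x)}. \tag{2.4}$$

*iii) Almost everywhere on Ω,*

$$w=\frac{2\rho}{U+V}, \tag{2.5}$$

*where $V:\Omega\to[0,\infty]$ is Borel and, for every $t>0$, $V\circ\Phi_t\le A_tV$ almost everywhere on $\Omega_t$.*

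*b) Up to null sets, $2\rho/U$ is the largest nonnegative minimax factor. The estimator*

$$d_*=X-\frac{\rho\hat\sigma^2}{U(X)}\,(X-\hat\theta_0) \tag{2.6}$$

*satisfies*

$$R(d_*)\le p-\beta\sigma^2E\bigl[T/U^2\bigr]. \tag{2.7}$$

*If $U=\infty$ almost everywhere on Ω, then $X$ is the only minimax $d_w$ with $w\ge0$. Otherwise $R(d_*)<p$ for all θ and σ.*

*c) Suppose that $1/T$ is integrable over bounded subsets of Ω, and let $w$ take either sign. Then $d_w$ is minimax if and only if $w_+$ has the form (2.5) for $g$ and $w_-$ has the form (2.5) for $-g$.*

The question of existence can be settled without any regularity. By a test function we mean a nonnegative Lipschitz function with compact support. For a closed ball $B$ define

$$\operatorname{cap}(B)=\inf\Bigl\{\int(u'\nabla h)_-^2\,dx:\ h\text{ a test function},\ h\ge1\text{ on }B\Bigr\}.$$

**Theorem 2.2.** *Let $\hat\theta_0$ be any Borel pivot. There is a minimax $d_w$ with $w\ge0$ that differs from $X$ with positive probability if and only if $\operatorname{cap}(B)>0$ for some $B$.*

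**Remark 1.** Put $q=\operatorname{tr}D-2u'Du$. Differentiating $\log k_x$ gives, for almost every $x\in\Omega$,

$$k_x(t)=T(x)\exp\Bigl(-\int_0^tq(\Phi_sx)\,ds\Bigr). \tag{2.8}$$

Thus $T/U$ is a kind of average of $q$ along the trajectory from $x$. It plays the part of the classical constant $p-2$. The function $q$ may be negative on part of the trajectory.

Sengupta's result follows from (2.8). Under (1.4) we have $q\ge\epsilon$, so

$$k_x(0)-k_x(t)\ge\epsilon\int_0^tk_x.$$

Moreover, $r_t=r(T(\Phi_tx)/2)$ is nondecreasing in $t$. Inequality (2.4) reads

$$\frac{2\rho k_x(0)}{r_0}\ge\int_0^tk_x+\frac{2\rho k_x(t)}{r_t},$$

and this holds when $r_0\le2\epsilon\rho$. The mirror statement follows on replacing $g$ by $-g$.

**Remark 2.** If σ² is known, take $\hat\sigma^2=\sigma^2$, so that $\rho=\beta=1$. The sufficiency statements and (2.7) remain valid. The proof of necessity lets σ tend to zero and does not apply to a single known σ.

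The sufficiency statements also hold in Sengupta's setting, where the law of $\hat\sigma^2/\sigma^2$ may vary and $\rho>0$ is defined as the infimum of $\sigma^2E\hat\sigma^2/E\hat\sigma^4$.

### 2.1. Some examples

**Example 1.** Let $p\ge3$ and $g=Sx$, where $S$ is symmetric and $\operatorname{tr}S>2\lambda_{\max}(S)$. The rank of $S$ is at least three, so (2.3) holds. Here $\Phi_t=e^{tS}$ and

$$U(x)=x'S^2\bigl((\operatorname{tr}S)I-2S\bigr)^{-1}x.$$

Hence $d_*$ is the estimator of Stein (1981) for a linear smoother. For $S=I$ it is the James–Stein estimator, and for radial $w$ and $\rho=1$, (2.5) is the monotonicity condition of Efron and Morris (1976).

**Example 2.** Let $\hat\theta_0$ be the projection onto any nonempty closed convex set. Almost everywhere, $D$ is symmetric with eigenvalues in $[0,1]$. The trajectories are the normal rays $\Phi_tx=x+(e^t-1)g(x)$. By Liouville's formula, $A_t=\det(I+(e^t-1)D)$ almost everywhere. Therefore

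$$U(x)=T(x)\int_1^\infty\frac{s\,ds}{\det\bigl(I+(s-1)D(x)\bigr)}. \tag{2.9}$$

Up to a null set, shrinkage is possible exactly where $D(x)$ has rank at least three. For a polyhedron, $D$ is a projection matrix of some rank $j$, and $T/U=(j-2)_+$, as in Bock (1982). Formula (2.9) needs no smoothness of the boundary.

**Example 3.** Let $g_i(x)=\gamma(x_i)$, where γ is odd, Lipschitz, positive on $(0,\infty)$ and nondecreasing near 0. Then (2.3) holds. Let $\dot y=\gamma(y)$ with $y(0)=1$. If no coordinate of $x$ vanishes, there are numbers $t_i$ such that

$$|(\Phi_tx)_i|=y(t+t_i),\qquad A_t(x)=\prod_i\frac{\gamma(y(t+t_i))}{\gamma(y(t_i))}.$$

The function $\log\gamma(y(t))$ is Lipschitz in $t$. So, for fixed $x$, $k_x(t)$ lies between two positive multiples of $\gamma(y(t))^{2-p}$. Substituting $s=y(t)$, we find that a nontrivial minimax factor $w\ge0$ exists if and only if

$$\int_1^\infty\gamma(s)^{1-p}\,ds<\infty. \tag{2.10}$$

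For $p\ge2$ and $\gamma(s)\sim s^{1-\alpha}$ at infinity, this says $\alpha<(p-2)/(p-1)$, the range that appears as a sufficient condition in Zhou and Hwang (2005). For soft thresholding γ is bounded, and (2.10) fails in every dimension.

The same calculation applies to the estimator of Katz (1961) for nonnegative means, where

$$\gamma(s)=-e^{-s^2/2}\Big/\int_{-\infty}^se^{-z^2/2}dz.$$

Here $D\ge0$, every coordinate moves to $-\infty$, and $|\gamma(s)|\sim|s|$ there. Thus $U$ is finite everywhere, and $d_*$ dominates $X$, for all $p\ge3$. This pivot lies outside Sengupta's theorem because $E(1/T)=\infty$.

**Example 4.** For hard thresholding, $g_i=x_i1\{|x_i|\le\lambda\}$. The functions $h=\prod_i\min\{1,(N-|x_i|)_+\}$ with $N>\lambda+1$ satisfy $u'\nabla h=0$. Every ball therefore has capacity zero, and there is no nontrivial minimax factor $w\ge0$.

## 3. Shrinking towards Bayes and other nonexpansive estimators

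A pivot is nonexpansive if its Lipschitz constant is at most one. Then, almost everywhere,

$$0\le u'Du\le2,\qquad \|D\|\le2,\qquad \operatorname{tr}(D^2)\le\operatorname{tr}(D'D)\le2\operatorname{tr}D. \tag{3.1}$$

The last inequality restates $\operatorname{tr}\{(I-D)'(I-D)\}\le p$. In particular (2.3) holds, and the flow exists for all times.

We compare $d_*$ with the best convex combination of $X$ and the pivot, chosen with knowledge of θ and σ. Its risk reduction is

$$\Delta=p-\min_{0\le a\le1}R\bigl((1-a)X+a\hat\theta_0\bigr).$$

**Theorem 3.1.** *Let $p\ge3$ and let $\hat\theta_0$ be nonexpansive. Suppose that $U\le T/\epsilon$ almost everywhere on Ω, for some $\epsilon\in(0,1]$. Then $d_*$ is minimax and, for all θ and σ,*

$$p-R(d_*)\ \ge\ \beta\bigl\{\Delta-96\log^2(2p/\epsilon)\bigr\}. \tag{3.2}$$

By (2.8), the assumption on $U$ holds if $q\ge\epsilon$, and hence under (1.4). A pivot with Lipschitz constant $L\le1$ has

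$$q\ge(p-1)(1-L)-(1+L)=p(1-L)-2.$$

So we may take $\epsilon=1$ whenever $L\le1-3/p$.

**Proof.** Minimaxity follows from Theorem 2.1. By rescaling we may take $\sigma=1$. Put

$$Z=X-\theta,\quad m=ET,\quad \kappa=E\operatorname{tr}D,\quad \xi=Z'g-\operatorname{tr}D,\quad \Lambda=\log(2p/\epsilon)>1.$$

We may assume $m>0$. Stein's identity gives $\Delta=\max_{0\le a\le1}\Delta(a)$, where $\Delta(a)=2a\kappa-a^2m$.

For Lipschitz $g$, the second order Stein formula states that $E\xi^2=m+E\operatorname{tr}(D^2)$ (Bellec and Zhang (2021), Theorem 2.1). This formula, the Gaussian Poincaré inequality and (3.1) give

$$E\xi^2\le m+2\kappa,\qquad \operatorname{Var}T\le E\|2D'g\|^2\le16m. \tag{3.3}$$

Let $c=T/U$. Since $q\le2p$, we have $\epsilon\le c\le2p$ almost everywhere on Ω. By (2.7), $G=E[c^2/T]$ is finite, and it suffices to prove $G\ge\Delta-96\Lambda^2$.

Fix $a>0$. Let $c_0$ be the point of $[\epsilon,2p]$ nearest to $am$, and put $\ell=\log(c/c_0)$ on Ω. We have $c(\Phi_tx)=k_x(t)/\int_t^\infty k_x$. By (2.8), the derivative of ℓ along almost every trajectory is therefore $c-q$.

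Let φ be the density of $X$. By Liouville's formula (A.3), the integral $\int_\Omega(\ell\varphi)(\Phi_tx)A_t(x)\,dx$ does not depend on $t$. Its derivative is $\int_\Omega(c-q-\xi\ell)\varphi\,dx$, which must then vanish. Since $D=0$ almost everywhere outside Ω, we obtain

$$Ec=Eq+E\xi\ell\ge\kappa-4+E\xi\ell.$$

Put $Q=E[(c-aT)^2/T]$. Expanding the square gives

$$G=Q+2aEc-a^2m\ \ge\ \Delta(a)-8a+Q+2aE\xi\ell. \tag{3.4}$$

*Case 1: $\kappa\le2m$.* Let $0<a\le1$ and $z=c/(am)$. On Ω,

$$|\ell|\le\min(\Lambda,|\log z|)\le2\Lambda\min(1,|z-1|).$$

We also have

$$\min(1,|z-1|)^2\le\frac{4}{a^2m}\frac{(c-aT)^2}{T}+\frac{2(T-m)^2}{m^2}.$$

For $T\le2m$ this follows from $z-1=(c-aT)/(am)+(T-m)/m$. For $T>2m$ the last term exceeds one. By (3.3),

$$E\ell^2\le\frac{16\Lambda^2(Q+8a^2)}{a^2m}.$$

Since $E\xi^2\le5m$, it follows that

$$2a|E\xi\ell|\le8\Lambda\sqrt{5(Q+8a^2)}\le Q+8a^2+80\Lambda^2.$$

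Now (3.4) gives $G\ge\Delta(a)-16-80\Lambda^2$. Taking the supremum over $a$ finishes this case.

*Case 2: $\kappa>2m$.* Here $\Delta=\Delta(1)$ and $\Delta(2)-\Delta(1)=2\kappa-3m\ge\kappa/2$. Use (3.4) with $a=2$ and $|\ell|\le\Lambda$ to get

$$G\ge\Delta+\frac\kappa2-16-4\Lambda\sqrt{5\kappa/2}\ge\Delta-16-20\Lambda^2.\qquad\square$$

**Remark 3.** Let $\sigma=1$ be known, and let the pivot be the Bayes estimator $\hat\theta_\pi$ for a prior π. Its Jacobian is the posterior covariance matrix, so (1.4) makes it nonexpansive. This is the situation in which Sengupta (1991, Theorem 3.2) discusses optimal shrinkage. Under (1.4) with $\epsilon\le1$, Theorem 3.1 gives

$$R(d_*)\le\min\bigl\{p,\ R(\hat\theta_\pi)+96\log^2(2p/\epsilon)\bigr\}\quad\text{for every }\theta.$$

**Remark 4.** The gain over the factors allowed by (1.4) can be of order $p$. Take $\theta=0$ and $\sigma=1$, and let the pivot be $1-3/p$ times soft thresholding at $\sqrt{2\log p}$. Its risk is at most one, so $d_*$ saves at least $\beta\{p-O(\log^2p)\}$.

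Condition (1.4) forces $\epsilon<3$ for this pivot. A factor $r/T$ with $0\le r<6\rho$ saves at most $12\beta E(\|X\|/\|g\|)$. This is bounded in $p$, because $\|g\|\ge3\|X\|/p$ always, and $\|g\|\ge\|X\|/2$ outside an event of probability $O(1/p)$.

### 3.1. Optimality of the remainder

Theorem 2.1 bounds every minimax factor from above. This allows us to show that no other choice of $w$ improves the order of the remainder in (3.2).

**Theorem 3.2.** *There is a constant $\delta_0>0$ with the following property. For every sufficiently large $p$ there are a pivot with Lipschitz constant $1-3/p$ and a parameter point at which $\Delta\ge\delta_0\log^2p$, while every minimax $d_w$ satisfies $p-R(d_w)\le\beta\Delta/2$.*

**Proof.** Let $H\ge1$ be a constant, to be chosen at the end. Put

$$\eta=3/p,\qquad r_0=\sqrt{2p},\qquad N=\frac{\log p}{10H^2},\qquad M=\frac{\sqrt p}{N}.$$

Let $P$ be the projection onto the ball of radius $r_0$ about the origin, and let $e_1$ be the first unit vector. Take

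$$\hat\theta_0(x)=(1-\eta)Px+Me_1,\qquad\theta=\sqrt p\,e_1,\qquad\sigma=1.$$

Write $y=\|x\|-r_0$. Then $g=\lambda x-Me_1$, where $\lambda=\eta+(1-\eta)y_+/\|x\|$. For large $p$ we have $\lambda\|x\|\le1+y_+$ and

$$\operatorname{tr}D=3+(1-\eta)\Bigl(1+\frac{(p-1)y}{\|x\|}\Bigr)1\{y>0\}\le4+\sqrt p\,y_+. \tag{3.5}$$

*The size of Δ.* With $Z=X-\theta$,

$$Y=\|X\|-r_0=\frac{2\sqrt pZ_1+\|Z\|^2-p}{\|X\|+r_0}.$$

Hence $Y$ converges in law to $Y_\infty\sim N(0,3/4)$, and each of its moments is bounded in $p$. In the notation of the preceding proof,

$$\kappa/\sqrt p\to b=E(Y_\infty)_+/\sqrt2>0,\qquad m/M^2\to1.$$

In particular $\kappa/m\to0$, so $\Delta=\kappa^2/m\sim b^2N^2$.

We also have $|Z'g|\le(1+Y_+)\|Z\|+M|Z_1|$. Therefore $\{E(Z'g)^4\}^{1/4}\le C\sqrt p$ for large $p$. Neither $b$ nor $C$ depends on $H$.

*A lower bound for U.* Let $\mathcal S=\{x:y\le H,\ x_1\ge\sqrt p/2\}$. Follow the trajectory from a point of $\mathcal S$ for $0\le t\le1$, with $p$ large. As long as $x_1\ge0$ we have $\dot x_1\ge-M$, so $x_1\ge\sqrt p/3$ throughout. Whenever $y\le H$,

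$$\dot y=\lambda\|x\|-\frac{Mx_1}{\|x\|}\le1+H-\frac{M\sqrt p}{3(r_0+H)}\le-\frac M5.$$

Thus $y(t)\le H-Mt/5$, and $T\ge M^2/4$ along the trajectory. By (3.5),

$$\log A_t\le4+\frac{5H^2\sqrt p}{2M}=4+\tfrac14\log p.$$

It follows that $U\ge M^2/(4e^4p^{1/4})$ on $\mathcal S$.

*The risk.* Let $d_w$ be minimax and put $\omega=w/\rho$. The pivot has a fixed point $x_0$, and $\|g(x)\|\ge\eta\|x-x_0\|$, so Theorem 2.1(c) applies. Since $q\ge1$, formula (2.8) shows that the function $U$ belonging to $-g$ is infinite. Hence $0\le\omega\le2/U$ almost everywhere. Expanding the loss gives

$$p-R(d_w)=\beta E\bigl[2\omega Z'g-\omega^2T\bigr].$$

The set $\mathcal S$ contributes at most $O(p^{3/4}/M^2)=o(1)$ to this expectation. Outside $\mathcal S$ we bound the integrand by $(Z'u)^2$.

On $\{T<M^2/4\}$ we have $Y\ge M/2-1$, so this set contributes at most $E[\|Z\|^2;\,Y\ge M/2-1]=o(1)$. By the Cauchy–Schwarz inequality, the remaining set contributes at most

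$$4C^2N^2\Pr(X\notin\mathcal S)^{1/2}.$$

Finally, $\Pr(X\notin\mathcal S)\to\Pr(Y_\infty>H)$. Choose $H$ so that $4C^2\Pr(Y_\infty>H)^{1/2}\le b^2/4$. Since $\Delta\sim b^2N^2$, both assertions hold for large $p$. □

## APPENDIX

For a vector field $v$ define

$$L_v(\psi)=\int\bigl(\|v\|^2\psi+2\rho\,v'\nabla\psi\bigr)dx.$$

The estimator $X-\hat\sigma^2v(X)$ has finite risk exactly when $E\|v\|^2<\infty$. In that case, with φ the density of $X$, expansion of the loss gives

$$R(X-\hat\sigma^2v)-p=\sigma^{-2}E\hat\sigma^4\,L_v(\varphi). \tag{A.1}$$

Suppose that $h$ is a test function, $v$ is square integrable on its support, and $L_v(h^2)\le0$. The Cauchy–Schwarz inequality then gives

$$\int\|v\|^2h^2\le16\rho^2\int\|\nabla h\|^2. \tag{A.2}$$

If $v=wg$ with $w\ge0$, we may replace $\|\nabla h\|$ in (A.2) by $(u'\nabla h)_-$. We call this the one-sided form of (A.2).

**Lemma A.1.** *The estimator $X-\hat\sigma^2v(X)$ is minimax if and only if $v$ is locally square integrable and $L_v(\psi)\le0$ for every test function ψ.*

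**Proof.** By mollification, the condition need only be checked for smooth ψ.

Suppose that the estimator is minimax. Integrate $L_v(\varphi)\le0$ against $\psi(\theta)\,d\theta$. This gives $L_v(\psi*\varphi_\sigma)\le0$, where $\varphi_\sigma$ is the $N_p(0,\sigma^2I)$ density. For $\sigma\le1$, the function $\psi*\varphi_\sigma$ and its gradient are bounded by a fixed multiple of $e^{-\|x\|^2/8}$. The function $\|v\|^2$ is integrable against this bound, because the risk is finite at $\theta=0$, $\sigma=2$. Letting $\sigma\to0$ gives $L_v(\psi)\le0$.

Conversely, put $\chi_n=\min\{1,(n-\|x\|)_+\}$. Inequality (A.2) with $h=\chi_n\sqrt\varphi$ shows that $E\|v\|^2<\infty$. Then $L_v(\varphi)=\lim L_v(\chi_n\varphi)\le0$, and (A.1) applies. □

The inequality $L_v(\varphi)\le0$ forces $\int v'\nabla\varphi\le0$, so it persists when ρ is increased. This proves the last assertion of Remark 2.

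We next recall some standard facts about the flow of a locally Lipschitz field. The set $\Omega_t$ is open, and $\Phi_t$ is a locally bi-Lipschitz homeomorphism from $\Omega_t$ onto an open subset of Ω. In particular, it preserves null sets. By Fubini's theorem, $g$ is differentiable at almost every time along almost every trajectory. The variational equation then gives $\det\nabla\Phi_t=A_t$ almost everywhere. This yields Liouville's formula

$$\int_{\Omega_t}F(\Phi_tx)A_t(x)\,dx=\int_{\Phi_t\Omega_t}F(x)\,dx \tag{A.3}$$

for nonnegative or integrable $F$. We also use the identity $A_{s+t}(x)=A_s(x)A_t(\Phi_sx)$.

**Lemma A.2.** *Let $g$ be locally Lipschitz and $v=wg$.*

*i) If $v\in L^2_{\rm loc}(\Omega)$ and $L_v(\psi)\le0$ for all test functions supported in Ω, then $w_+$ satisfies (2.4).*

*ii) If $w\ge0$ satisfies (2.4), then $w\le2\rho/U$ almost everywhere on Ω, $v\in L^2_{\rm loc}(\Omega)$, and $L_v(\psi)\le0$ for all test functions supported in Ω.*

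**Proof.** Put $f_x(s)=w(\Phi_sx)A_s(x)$. For a test function ψ supported in $\Omega_t$ and for $0\le s\le t$, let $\psi_s=\psi\circ\Phi_s^{-1}$, extended by zero. This function is jointly Lipschitz in time and space. Its support lies in a compact subset of Ω, and $\partial_s\psi_s=-g'\nabla\psi_s$ almost everywhere.

i) The hypothesis gives

$$\int w(\psi_t-\psi)=-\int_0^t\!\!\int v'\nabla\psi_s\,dx\,ds\ \ge\ \frac1{2\rho}\int_0^t\!\!\int w^2T\psi_s\,dx\,ds.$$

Change variables by (A.3). Since ψ is arbitrary,

$$f_x(t)-f_x(0)\ge\frac1{2\rho}\int_0^tf_x^2k_x\quad\text{for almost every }x\in\Omega_t.$$

Apply this at the point $\Phi_sx$ and multiply by $A_s(x)$. For each pair $0\le s<s'\le t$ we obtain

$$f_x(s')-f_x(s)\ge\frac1{2\rho}\int_s^{s'}f_x^2k_x\quad\text{for almost every }x\in\Omega_t. \tag{A.4}$$

Call the rational multiples of $t$ in $[0,t]$ grid points. For almost every $x\in\Omega_t$, (A.4) holds for all pairs of grid points. By Fubini's theorem it also holds for each grid point $s$ and almost every $s'\in(s,t)$. Fix such an $x$ and drop it from the notation.

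If $f(0)\le0$, the left side of (2.4) for $w_+$ is infinite and there is nothing to prove. Otherwise $f$ is positive and nondecreasing on the grid. Moreover, $f\ge f(s)$ almost everywhere to the right of each grid point $s$. With $s_i=it/n$, (A.4) therefore gives

$$\frac{2\rho}{f(s_i)}-\frac{2\rho}{f(s_{i+1})}\ge\frac{f(s_i)}{f(s_{i+1})}\int_{s_i}^{s_{i+1}}k.$$

Sum over $i$. The function $k$ is bounded on $[0,t]$, and

$$\sum_i\Bigl(1-\frac{f(s_i)}{f(s_{i+1})}\Bigr)\le\log\frac{f(t)}{f(0)}.$$

So the sum of the right sides tends to $\int_0^tk$ as $n\to\infty$. This proves (2.4).

ii) Letting $t$ increase to $\tau(x)$ through the rationals gives $w\le2\rho/U$ almost everywhere. The function $U$ is bounded away from zero on compact subsets of Ω, so $w$ is essentially bounded on them.

Inequality (2.4) implies $f_x(t)\ge f_x(0)$, and hence

$$f_x(t)-f_x(0)\ge\frac{w(x)^2}{2\rho}\int_0^tk_x.$$

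Let ψ be a smooth test function supported in Ω. Its support lies in $\Omega_t$ for small $t$. Integrating the last inequality against ψ and using (A.3), we get

$$\int w\,\frac{\psi_t-\psi}{t}\,dx\ge\frac1{2\rho}\int\psi w^2\Bigl(\frac1t\int_0^tk_x\Bigr)dx.$$

As $t\to0$, the two quotients converge uniformly on the relevant compact sets to $-g'\nabla\psi$ and $T$ respectively. Thus $L_v(\psi)\le0$. □

**Proof of Theorem 2.1.** a) Lemmas A.1 and A.2(i) show that (i) implies (ii).

Assume (ii) and put $v=wg$. By Lemmas A.1 and A.2(ii), it remains to deal with test functions whose support meets the zeros of $g$. For $\eta>0$ let

$$\chi_\eta=\min\{1,(\|g\|/\eta-1)_+\},\qquad e_\eta=\frac{2(u'Du)_-}{\|g\|}\,1\{\eta<\|g\|<2\eta\}.$$

Then $u'\nabla\chi_\eta\ge-e_\eta$ almost everywhere. By (2.3), $e_\eta\to0$ in $L^2_{\rm loc}(\mathbb R^p)$ as $\eta\to0$.

For any test function $h$, the product $h\chi_\eta$ is supported in Ω. The one-sided form of (A.2) gives

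$$\int\|v\|^2h^2\chi_\eta^2\le16\rho^2\int(\|\nabla h\|+he_\eta)^2.$$

Letting $\eta\to0$ shows that $v\in L^2_{\rm loc}(\mathbb R^p)$. For any test function ψ,

$$0\ge L_v(\psi\chi_\eta)\ge\int\chi_\eta\bigl(\|v\|^2\psi+2\rho v'\nabla\psi\bigr)-2\rho\int\psi\|v\|e_\eta.$$

The right side tends to $L_v(\psi)$. This proves (i).

To compare (ii) and (iii), note that for $x\in\Omega_t$,

$$U(x)=\int_0^tk_x+\frac{U(\Phi_tx)}{A_t(x)}. \tag{A.5}$$

Under (iii), adding the inequality $V(x)\ge V(\Phi_tx)/A_t(x)$ to (A.5) gives (2.4).

Under (ii), we have $w\le2\rho/U$ almost everywhere. Define $V=(2\rho/w-U)_+$ where $w>0$, and $V=\infty$ where $w=0$. Then (2.5) holds. For almost every $x\in\Omega_t$ with $w(x)>0$, all terms of (2.4) and (A.5) are finite, and subtraction gives $V(\Phi_tx)\le A_t(x)V(x)$. If $w(x)=0$, this inequality is trivial.

b) The choice $V=0$ is allowed, and it gives the largest factor in (2.5). Put $v_0=g/U$. Since $L_{2\rho v_0}(\varphi)\le0$, we have $\int v_0'\nabla\varphi\le-E\|v_0\|^2$. Therefore

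$$L_{\rho v_0}(\varphi)\le-\rho^2E\|v_0\|^2.$$

Now (2.7) follows from (A.1), because $\sigma^{-2}\rho^2E\hat\sigma^4=\beta\sigma^2$. The two remaining assertions follow from (2.5) and (2.7).

c) Condition (2.3) now holds for both $g$ and $-g$. For necessity, apply Lemma A.2(i) to the pairs $(w,g)$ and $(-w,-g)$, which define the same field $v$. For sufficiency, write $v=v_1+v_2$ with $v_1=w_+g$ and $v_2=w_-(-g)$. At each point at least one of these fields vanishes. Hence $L_v=L_{v_1}+L_{v_2}$, and Lemma A.1 applies. □

**Proof of Theorem 2.2.** Suppose that $d_w$ is minimax and $w\ge0$. By Lemma A.1 and the one-sided form of (A.2),

$$\int_Bw^2T\le16\rho^2\operatorname{cap}(B).$$

This proves necessity.

Conversely, suppose that $\Gamma=\operatorname{cap}(B)>0$. For a smooth test function ψ, a locally square integrable function $\lambda\ge0$ and a probability measure μ on $B$, put

$$F_\psi(\lambda,\mu)=\int(\lambda^2\psi+2\lambda u'\nabla\psi)\,dx+4\Gamma\int\psi\,d\mu.$$

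This is linear in ψ and convex in $(\lambda,\mu)$.

We first show that $\inf F_\psi\le0$ for each ψ. The function $\sqrt\psi$ is Lipschitz, because $\|\nabla\psi\|^2\le2K\psi$ when $K$ bounds the Hessian of ψ. Take $\lambda=\min\{n,(u'\nabla\psi)_-/\psi\}$ on $\{\psi>0\}$ and $\lambda=0$ elsewhere. As $n\to\infty$, the first integral in $F_\psi$ tends to

$$-4\int(u'\nabla\sqrt\psi)_-^2\le-4\Gamma\min_B\psi.$$

Taking μ to be a point mass at a minimizer of ψ on $B$ proves the claim.

Choose smooth test functions $\psi_1,\psi_2,\dots$ such that, for each integer $N$, those supported in $\{\|x\|\le N\}$ are $C^1$-dense among the smooth test functions supported there. Include in the list the squares $h_N^2$ of smooth test functions $h_N$ equal to one on $\{\|x\|\le N\}$.

For each $n$ there is a pair $(\lambda_n,\mu_n)$ with $F_{\psi_j}(\lambda_n,\mu_n)<1/n$ for all $j\le n$. Otherwise the convex set

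$$\{z\in\mathbb R^n:\ \text{for some }(\lambda,\mu),\ z_j\ge F_{\psi_j}(\lambda,\mu)\text{ for all }j\le n\}$$

would miss the open orthant $\{z:\max_jz_j<1/n\}$. A separating hyperplane would then give a convex combination ψ of $\psi_1,\dots,\psi_n$ with $\inf F_\psi\ge1/n$, contrary to the claim.

For fixed $N$ and large $n$, the inequality for $h_N^2$ gives

$$\|\lambda_nh_N\|_2^2\le4\|\lambda_nh_N\|_2\|\nabla h_N\|_2+1.$$

So the $\lambda_n$ are bounded in $L^2$ on every ball. Along a subsequence, $\lambda_n$ converges weakly in $L^2_{\rm loc}$ to some $\lambda\ge0$, and $\mu_n$ converges weakly to a probability measure μ on $B$. By lower semicontinuity, $F_{\psi_j}(\lambda,\mu)\le0$ for all $j$. By density, the same holds for every smooth test function.

The field $v=\rho\lambda u$ therefore satisfies

$$L_v(\psi)\le-4\rho^2\Gamma\int\psi\,d\mu\le0.$$

The middle term is negative when $\psi=1$ on $B$, so $v$ does not vanish almost everywhere. By Lemma A.1, $w=\rho\lambda/\|g\|$ is the required factor. □
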